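\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}

\title{A Counting Proof of the Capacity Region of Distributed Multi-User Secret Sharing under the Perfect Privacy Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed multi-user secret sharing (DMUSS), each of $K\geq2$ users reads a prescribed set of storage nodes and recovers its own secret message. Perfect privacy requires what it reads to be independent of all the other messages taken together. Wu, Liu and Kang determined the capacity region of this problem using Hall's marriage theorem, symbolic determinants and a lemma on the zeros of multivariate polynomials.

We give a self-contained proof that uses none of these tools. It holds for every access structure and every finite field, with shares that are blocks of field symbols. The decoding functions are drawn at random, and each inequality of the region says that one term in the expected number of privacy violations is at most one. A separate short argument shows that integral rate tuples need only one symbol per share when the field has at least $K-1$ elements.
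\end{abstract}

\section{Introduction}
Adding an independent uniform key to a message hides the message completely \cite{Shannon}. Secret sharing, due to Blakley \cite{Blakley} and Shamir \cite{Shamir}, carries this principle over to many parties: some groups of shares determine the secret, and others are independent of it.

Soleymani and Mahdavifar \cite{SM} introduced a version for storage systems, called distributed multi-user secret sharing (DMUSS). Every user has its own secret message and reads only some of the storage nodes. Under weak privacy, the view of a user must be independent of each other message separately. Under perfect privacy, it must be independent of all of them jointly. Khalesi, Mirmohseni and Maddah-Ali \cite{KMM} found the capacity region under weak privacy, and Chigullapally \emph{et al.} \cite{CAKL} treated users who request several messages.

The capacity region under perfect privacy is due to Wu, Liu and Kang \cite{WLK}, and theirs is the only earlier proof known to us. They take independent uniform shares and linear decoding functions, so that privacy becomes a rank condition on $K$ matrices. They then meet this condition in three steps. Hall's theorem selects a square submatrix of each matrix. The Leibniz formula shows that its determinant is a nonzero polynomial. A lemma from network coding finds a point where none of these polynomials vanishes.

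In this paper, we keep their rank condition and replace the three steps by the computation of one expectation. The technique is classical. It is the random binning argument for distributed source coding \cite{Cover} in its linear form \cite{Csiszar}. The closest use that we know is by Nitinawarat and Narayan \cite[Theorem 1]{NN}, who combine independent random matrices with a union bound to generate perfect secret keys. Separate hashing of correlated sources also appears, with approximate secrecy, in the distributed leftover hash lemma \cite{Wullschleger} and its application to secret sharing \cite{Chou}. Our contribution is the observation that such a count proves the DMUSS theorem directly, with exact privacy and including the boundary of the region. No result of these papers is assumed below.

Sections II and III give the model and the statements. Sections IV and V prove the converse and achievability. Section VI lowers the field size and compares the two proofs, and Section VII concludes.

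\section{System Model}
Write $[n]\triangleq\{1,\ldots,n\}$ and fix a finite field $\F_q$. Entropies are in base $q$. There are a master node, $N$ storage nodes and $K\geq2$ users. User $k$ reads the nodes in its \emph{access set} $A_k\subseteq[N]$, and $\mathcal{A}\triangleq(A_1,\ldots,A_K)$ is the \emph{access structure}. For $S\subseteq[K]$, put $A_S\triangleq\bigcup_{i\in S}A_i$.

The secret messages $W_1,\ldots,W_K$ are independent, and $W_k$ is uniform on $\F_q^{\ell_k}$. Node $n$ stores a share $Y_n\in\F_q^m$. The rate of user $k$ is $R_k\triangleq\ell_k/m$, and $\mathbf{r}\triangleq(R_1,\ldots,R_K)$ is the \emph{rate tuple}. We write $W_S=(W_i)_{i\in S}$ and $Y_A=(Y_n)_{n\in A}$.

\begin{Definition}[DMUSS Scheme]
A DMUSS scheme of block length $m\geq1$ is a randomized encoding of the messages into the shares such that, for every $k\in[K]$,
\begin{align}
H(W_k|Y_{A_k})&=0,\label{correct}\\
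H(W_{[K]\setminus\{k\}}|Y_{A_k})&=H(W_{[K]\setminus\{k\}}).\label{private}
\end{align}
These are the correctness condition and the perfect privacy condition. The scheme is linear if the shares are linear functions of the messages and of independent uniform keys.
\end{Definition}

\begin{Definition}[Capacity Region]
The capacity region $\mathcal{R}_{\mathcal{A}}$ consists of all limits of rate tuples of DMUSS schemes for $\mathcal{A}$, of any block lengths.
\end{Definition}

The schemes of \cite{WLK} have $m=1$, and longer blocks enter there through time sharing. Section \ref{sec_example} shows that general blocks are needed to obtain the whole region.

\section{Main Result}
\begin{Theorem}[Wu, Liu and Kang \cite{WLK}]\label{thm_main}
Let $K\geq2$. For every access structure $\mathcal{A}$ and every finite field $\F_q$, the capacity region $\mathcal{R}_{\mathcal{A}}$ is the convex set of non-negative tuples $\mathbf{r}$ such that
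\begin{align}\label{region}
\sum_{i\in S}R_i\leq|A_S\setminus A_k|,\qquad\forall k\in[K],\ \forall S\subseteq[K]\setminus\{k\}.
\end{align}
\end{Theorem}

It is also shown in \cite{WLK} that integral tuples are attained with $m=1$ when $q>K$. We recover this supplement in a slightly stronger form. It is not used in the proof of Theorem \ref{thm_main}.

\begin{Theorem}\label{thm_field}
Let $K\geq2$ and $q\geq K-1$. Every non-negative integral tuple satisfying \eqref{region} is the rate tuple of a linear DMUSS scheme over $\F_q$ with $m=1$.
\end{Theorem}

\begin{Remark}\normalfont
The assumption $K\geq2$ is implicit in \cite{WLK}. For $K=1$, the inequalities \eqref{region} impose nothing, whereas correctness forces $R_1\leq|A_1|$.
\end{Remark}

\begin{Remark}\normalfont
The proof of Theorem \ref{thm_main} attains every rational point of the region exactly, by a linear scheme. Limits are needed only for irrational points.
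\end{Remark}

\section{The Converse Proof}
This is the argument of \cite{WLK}, written in one line. For any scheme, any $k$ and any $S\subseteq[K]\setminus\{k\}$,
\begin{align*}
m\sum_{i\in S}R_i=H(W_S)=H(W_S|Y_{A_k})\leq H(Y_{A_S}|Y_{A_k})\leq m|A_S\setminus A_k|.
\end{align*}
The four steps use, in order, the distribution of the messages, privacy \eqref{private}, correctness \eqref{correct} and the size of a share. The set defined by \eqref{region} is closed, so it contains $\mathcal{R}_{\mathcal{A}}$.

\section{The Achievability Proof}
We first treat integral rate tuples over a large field, and then pass to arbitrary tuples and fields.

\subsection{DMUSS scheme}
Let $\mathbf{r}$ be a non-negative integral tuple and let $\F$ be a finite field. \emph{Decoding matrices} are matrices $V_i\in\F^{N\times R_i}$, $i\in[K]$, such that the rows of $V_i$ with indices outside $A_i$ are zero. For each $k$, place the matrices $V_i$, $i\neq k$, side by side and delete the rows with indices in $A_k$. Call the result $M_k$. The following rank condition comes from \cite{WLK}, and the encoder is coset coding as in \cite{OW}.

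\begin{Lemma}\label{lem_scheme}
If every $M_k$ has linearly independent columns, then $\mathbf{r}$ is the rate tuple of a linear DMUSS scheme over $\F$ with $m=1$.
\end{Lemma}
\begin{IEEEproof}
Let $Y$ be a uniform row vector in $\F^N$ and define $W_i=YV_i$. Then $W_i$ is a function of $Y_{A_i}$, which is \eqref{correct}. For each $k$,
\begin{align*}
W_{[K]\setminus\{k\}}=Y_{[N]\setminus A_k}M_k+(\text{a function of }Y_{A_k}).
\end{align*}
The linear map $y\mapsto yM_k$ is onto, so $W_{[K]\setminus\{k\}}$ is uniform given any value of $Y_{A_k}$. This proves \eqref{private}.

Taking $k=1$, we see that $(W_2,\ldots,W_K)$ is uniform and independent of $W_1$, which is a function of $Y_{A_1}$. Taking $k=2$, we see that $W_1$ is uniform. So the messages have the required distribution. Given the messages, the master node produces this same joint distribution by drawing $Y$ uniformly from the solutions of $YV_i=W_i$, $i\in[K]$. It can do so linearly, by adding a uniform solution of the homogeneous system to a particular solution that is linear in the messages.
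\end{IEEEproof}

\subsection{Existence of the decoding matrices}
\begin{Lemma}\label{lem_count}
If the non-negative integral tuple $\mathbf{r}$ satisfies \eqref{region} and $Q\triangleq|\F|>K2^{K-1}$, then there are decoding matrices over $\F$ for which every $M_k$ has linearly independent columns.
\end{Lemma}
\begin{IEEEproof}
For every $i$, fill the rows of $V_i$ indexed by $A_i$ with uniform elements of $\F$, all chosen independently. Consider a pair $(k,x)$, where $x=(x_i)_{i\neq k}$ is a nonzero column vector with blocks $x_i\in\F^{R_i}$. Call the pair a \emph{violation} if $M_kx=0$.

Fix $(k,x)$ and let $S=\{i:x_i\neq0\}$. The entry of $M_kx$ at a node $n\in A_S\setminus A_k$ is a nonzero linear form in the random entries of row $n$, so it is uniform on $\F$. Different rows are independent, and the remaining entries of $M_kx$ are zero. Hence $(k,x)$ is a violation with probability $Q^{-|A_S\setminus A_k|}$.

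At most $Q^{\sum_{i\in S}R_i}$ vectors $x$ give the same set $S$. By \eqref{region}, the expected number of violations is therefore at most
\begin{align}\label{count}
\sum_{k\in[K]}\ \sum_{\emptyset\neq S\subseteq[K]\setminus\{k\}}Q^{\sum_{i\in S}R_i-|A_S\setminus A_k|}\leq K(2^{K-1}-1)<Q-1.
\end{align}
So some outcome has fewer than $Q-1$ violations. But if $(k,x)$ is a violation, then so are all $Q-1$ pairs $(k,\lambda x)$ with $\lambda\neq0$. That outcome thus has no violation at all.
\end{IEEEproof}

\subsection{Arbitrary rate tuples and fields}
Let $\F_q$ be any finite field and let $\mathbf{r}$ be any non-negative real tuple satisfying \eqref{region}. Fix $t$ with $q^t>K2^{K-1}$. For an integer $s\geq1$, split each node into $s$ nodes, so that the access sets become $A_k\times[s]$. This multiplies every right-hand side of \eqref{region} by $s$. The integral tuple $(\lfloor sR_i\rfloor)_{i\in[K]}$ therefore satisfies \eqref{region} for the split structure, and Lemmas \ref{lem_scheme} and \ref{lem_count} give a linear scheme for it over $\F_{q^t}$.

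Merge the split nodes again, and write each element of $\F_{q^t}$ as its $t$ coordinates in a basis over $\F_q$. The result is a linear scheme for $\mathcal{A}$ over $\F_q$, with block length $st$ and rates $\lfloor sR_i\rfloor/s$. These rates tend to $R_i$ as $s\to\infty$, and they equal $R_i$ when $s\mathbf{r}$ is integral. Hence $\mathbf{r}\in\mathcal{R}_{\mathcal{A}}$. The region is convex because \eqref{region} is a system of linear inequalities. This completes the proof of Theorem \ref{thm_main}.

\subsection{An example}\label{sec_example}
Take $K=N=3$ and
\begin{align*}
A_1=\{2,3\},\qquad A_2=\{1,3\},\qquad A_3=\{1,2\}.
\end{align*}
Then \eqref{region} reduces to $R_i+R_j\leq1$ for all $i\neq j$. Every integral point of this region has sum rate at most $1$. Time sharing between integral points, as suggested in \cite{WLK}, therefore misses the point $(\frac12,\frac12,\frac12)$.

Splitting each node in two reaches this point over any field. Write $Y_n=(a_n,b_n)$ and decode by
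\begin{align*}
W_1=a_2+b_3,\qquad W_2=a_3+b_1,\qquad W_3=a_1+b_2.
\end{align*}
Each $M_k$ is a $2\times2$ permutation matrix, so Lemma \ref{lem_scheme} applies. The master node draws $a_1,a_2,a_3$ as keys and solves for $b_1,b_2,b_3$.

\section{The Field Size}
\subsection{Proof of Theorem \ref{thm_field}}
We move the decoding matrices into $\F_q$ one column at a time. Each new column has to avoid a few proper subspaces, as in the network code construction of Jaggi \emph{et al.} \cite{Jaggi}.

By Lemma \ref{lem_count}, there are decoding matrices over some extension $\F$ of $\F_q$ for which every $M_k$ has independent columns. Consider a column $v$ of some $V_i$. It does not occur in $M_i$. For $k\neq i$, let $T_k\subseteq\F^N$ be the $\F$-span of the unit vectors indexed by $A_k$ and of all columns of the matrices $V_j$, $j\neq k$, other than $v$. Replacing $v$ by a vector $u$ keeps the columns of $M_k$ independent if and only if $u\notin T_k$. In particular, $v\notin T_k$.

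Let $U$ be the space of vectors in $\F_q^N$ that vanish outside $A_i$. Its dimension $d=|A_i|$ is positive, since $v\neq0$. The $\F$-span of $U$ contains $v$, so $U\cap T_k$ is a proper $\F_q$-subspace of $U$ for each $k\neq i$. Together, these $K-1$ subspaces contain at most
\begin{align*}
(K-1)(q^{d-1}-1)\leq q^d-q<q^d-1
\end{align*}
nonzero vectors. Hence some $u\in U$ lies in none of them, and we replace $v$ by $u$.

After this has been done for every column, all entries lie in $\F_q$. The columns of each $M_k$ are still independent over $\F$, and hence over $\F_q$. Lemma \ref{lem_scheme} now gives the required scheme, which proves Theorem \ref{thm_field}.

\subsection{Comparison}
Our proof shares the converse and the rank condition with \cite{WLK}.\footnote{All comparisons refer to the arXiv text of February 2023. We recall a later journal version that states the condition $q\geq K$, but we have not been able to consult it.} The differences are as follows.
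\begin{enumerate}
\item In \cite{WLK}, the inequalities \eqref{region} are converted into the marriage condition for a family of duplicated sets, then into matchings, then into monomials of determinants, and finally into a nonzero value of a polynomial. Here they are used directly: they say that the exponents in \eqref{count} are not positive.
\item The count handles all $K$ users at once. No separate step is needed to make the $K$ rank conditions hold simultaneously.
\item Non-integral tuples are reached by splitting nodes, which also covers the points that time sharing misses. The same device can be added to the proof in \cite{WLK}.
\item For $m=1$, the condition in \cite{WLK} is $q>K$. That argument also works for $q=K$, since each indeterminate occurs in at most $K-1$ determinants. Theorem \ref{thm_field} needs only $q\geq K-1$. We do not claim that this bound is optimal.
\end{enumerate}

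\section{Conclusions}
For $K\geq2$ users, the capacity region of DMUSS under perfect privacy follows from one chain of entropy inequalities and one expectation. The same quantity $|A_S\setminus A_k|$ governs both. It bounds how much the users in $S$ can hide from user $k$, and it is the exponent of the probability that random decoding functions expose a given combination of their messages to that user.

\end{document}
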